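# A Short Proof of the Guarantees for Learning Efficient Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantees of Gogate, Webb and Domingos for LEM, an algorithm that learns high-treewidth Markov networks by conditioning on features and partitioning the variables. The proof cuts a set of variables repeatedly and adds up the information lost. Under their recursive coverability assumption, and with exact mutual information, it shows that every partition of a set $S$ made by LEM has total correlation at most $(|S|-1)\max(\epsilon,\delta)$. Here $\epsilon$ is the coverability error and $\delta$ is the test threshold. The original guarantee is $|S|(2\epsilon+j\delta)$ for one block against the rest, where $j$ is the clique size. The same argument proves their finite-sample theorem, for i.i.d. data satisfying their balance condition, with fewer samples and with coverability assumed only at the root.

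## 1 Introduction

A learned Markov network is most useful when it can be queried efficiently. One way to ensure this is to bound the treewidth. Narasimhan and Bilmes [6] learn bounded-treewidth models by searching for approximate conditional independences. Chechetka and Guestrin [1] showed that, for distributions close to a thin junction tree, tests on small sets of variables can certify the near-independence of large sets. Gogate, Webb and Domingos [3] adapted this idea to *feature trees*, in which the decomposition depends on the context and the treewidth can be large. Their main results say that the partitions made by their algorithm, LEM, are nearly independent, both with an exact oracle (their Theorem 1) and with sampled data (their Theorem 2).

The route laid out in [3] has two stages. The first passes from a bound on every small piece of a fixed bipartition to a bound on the whole bipartition. The second derives the required bound on small pieces from the tests that the algorithm actually performs, and loses a factor of $j-1$. The conference paper states these lemmas without proof and appeals to the analogy with [1]. We know of no later proof.

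Neither stage is needed. We allow the cuts in the analysis to be unrelated to the bipartition we want to bound. Any set that meets two output blocks has *some* cheap cut: the algorithm found one if the set is small, and coverability supplies one if it is large. After at most $|S|-1$ such cuts, every piece lies inside a block. This one argument handles all blocks at once and loses no factor of $j$.

Its ingredients are old. Repeated splitting along cheap cuts is Algorithm 1 of [6], although here it occurs only in the analysis. Adding up the information lost is Watanabe's decomposition of total correlation [7]. Our contribution is to apply these to the partition that LEM returns. We prove both theorems of [3] under their assumptions, and say explicitly how we read those assumptions where the printed text leaves something implicit.

## 2 Background: Features, Contexts and Cuts

Let $P$ be a distribution on a set $V$ of $n\ge2$ binary variables. A *feature* $F$ is a conjunction of literals, and its *length* is the number of literals. A *feature assignment* $\overline F$ is one of the events $F=0$ and $F=1$. A *context* is a conjunction of feature assignments.

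A *feature tree* alternates between nodes that condition on a feature and nodes that divide the current variables into disjoint sets. Each leaf determines a *leaf feature*, the conjunction of the feature assignments on its path from the root.

For an event $E$, let $H(X\mid E)$ be the entropy of the variable set $X$ under $P(\cdot\mid E)$, taken to be zero if $P(E)=0$. Logarithms are natural. A *cut* of $X$ is a partition of $X$ into two nonempty sets $Y,Z$. Its *weight* given $E$ is

$$I(Y,Z\mid E)=H(Y\mid E)+H(Z\mid E)-H(X\mid E).$$

We use two basic facts: entropy is subadditive, and mutual information cannot increase when either argument shrinks. Throughout, $j,m\ge1$ are integers and $\epsilon\ge0$.

## 3 Analyzing the Learned Structure

The partitioning subroutine of [3] has a threshold $\delta>0$, a size limit $q$, and an estimate $\hat I$ of mutual information.

> **Algorithm 1: LMIP$(S,E)$.** Start with the partition of $S$ into singletons. For each $X\subseteq S$ with $2\le|X|\le q$, if every cut of $X$ has estimated weight greater than $\delta$ given $E$, merge all blocks that meet $X$. Return the resulting partition.

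The following property is immediate:

$$\text{If } |X|\le q \text{ and } X \text{ meets two output blocks, then } X \text{ has a cut of estimated weight at most }\delta. \tag{1}$$

LMIP also has a fallback that returns singletons, without testing, when too few records satisfy $E$. The cutoff is not specified in [3]. Since the fallback ignores the distribution, it must be disabled in the oracle setting. In the sampled setting we allow any cutoff up to the number $N$ defined in Section 3.1.1.

**DEFINITION 1.** A set $S$ is **$(j,\epsilon,E)$-coverable** if it is a union of possibly overlapping sets $C$, called cliques, each satisfying $|C|\le j$ and $I(C,S\setminus C\mid E)\le\epsilon$.

The requirement that the cliques cover $S$ comes from the definition of cliques in Section 2 of [3]. A set with $|S|\le j$ is always coverable, with $S$ as the only clique.

**LEMMA 1.** *Let $S$ be $(j,\epsilon,E)$-coverable, let $\mathbb Q$ be a partition of $S$, and let $\eta\ge\epsilon$. Suppose that every $X\subseteq S$ with $|X|\le j$ that meets two blocks has a cut of weight at most $\eta$ given $E$. Then, for every block $Q$,*

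$$I(Q,S\setminus Q\mid E)\;\le\;\sum_{Q'\in\mathbb Q}H(Q'\mid E)-H(S\mid E)\;\le\;(|S|-1)\,\eta. \tag{2}$$

The middle expression is the *total correlation* of the partition.

*Proof.* Sets with $|X|>j$ also have a cut of weight at most $\eta$. Indeed, choose a clique $C$ that meets $X$. Then $X\setminus C$ is nonempty, and

$$I(X\cap C,\,X\setminus C\mid E)\le I(C,\,S\setminus C\mid E)\le\epsilon. \tag{3}$$

Now start with the single piece $S$. While some piece meets two blocks, replace it by the two sides of a cut of weight at most $\eta$. Each step raises the sum of the entropies of the pieces by the weight of the cut, and there are at most $|S|-1$ steps. At the end every block is a union of pieces, so subadditivity gives

$$\sum_{Q'\in\mathbb Q}H(Q'\mid E)\;\le\sum_{\text{pieces }X}H(X\mid E)\;\le\;H(S\mid E)+(|S|-1)\eta.$$

The first inequality in (2) is subadditivity applied to $S\setminus Q$. ∎

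The learner calls LMIP recursively, starting with $S=V$ and $G=\mathit{true}$.

> **Algorithm 2: LEM$(S,G)$.** Run LMIP$(S,G\wedge\overline F)$ for both assignments of each feature $F$ of length $k$ over $S$. Select the feature whose partitions score best. For each of its assignments, put $E=G\wedge\overline F$. If the partition for $E$ has at least two blocks, call LEM$(Q,E)$ on each block $Q$. Otherwise attach a full table over $S$. If neither assignment divides $S$, or no feature is available, the call returns just the table.

The score plays no part in our proofs. We call $(S,E,\mathbb Q)$ a **split** if LEM recurses on the blocks of $\mathbb Q=\mathrm{LMIP}(S,E)$. These blocks are disjoint proper subsets of $S$, so LEM terminates and returns a feature tree.

### 3.1 Theoretical Guarantees

The next two definitions are Definitions 4 and 5 of [3]. In the first, we write out the conditioning on the current context and read the final clause as an implication, in line with the discussion that precedes it there.

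**DEFINITION 2.** Fix $\delta>0$. A set $S$ satisfies the **$(j,\epsilon,m,G)$ assumption** if $|S|\le j$, or if the following hold for every assignment $\overline F$ of every feature over $S$ of length at most $m$, with $E=G\wedge\overline F$:

- (a) $S$ is $(j,\epsilon,E)$-coverable.
- (b) Whenever a partition of $S$ into at least two blocks has $I(Q,S\setminus Q\mid E)\le|S|(2\epsilon+\delta)$ for every block $Q$, each block satisfies the $(j,\epsilon,m,E)$ assumption.

**DEFINITION 3.** A sequence $(\overline F_0,S_0=V),(\overline F_1,S_1),\dots$ satisfies the **nested context independence condition for $(\theta,w)$** if, for every $i\ge1$, we have $S_i\subseteq S_{i-1}$ and

$$I(S_i,\,S_{i-1}\setminus S_i\mid \overline F_0\wedge\dots\wedge\overline F_{i-1})\le|S_{i-1}|(2\theta+w).$$

For a leaf, $\overline F_i$ runs through the feature assignments on its path, and $S_i$ is the variable set of the call that introduced $\overline F_i$. At each step, either $S_i=S_{i-1}$ and the information is zero, or $S_i$ is a block of a split. Hence *every leaf satisfies the condition if every split satisfies (2) with some $\eta\le2\theta+w$.*

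**THEOREM 1.** *Suppose that $V$ satisfies the $(j,\epsilon,m,\mathit{true})$ assumption. Run LEM with an exact oracle $\hat I=I$, feature length $k\le m$, size limit $q=j+1$ and threshold $\delta$. Then every split satisfies (2) with $\eta=\max(\epsilon,\delta)$. In particular, every leaf feature satisfies the nested context independence condition for $(\epsilon,j\delta)$.*

*Proof.* We show by induction that, in every call LEM$(S,G)$, the set $S$ satisfies the $(j,\epsilon,m,G)$ assumption. This holds at the root.

Consider a split $(S,E,\mathbb Q)$ made by such a call. The set $S$ is $(j,\epsilon,E)$-coverable, by (a) or because $|S|\le j$. By (1), Lemma 1 applies with $\eta=\max(\epsilon,\delta)$. Since $\eta\le2\epsilon+\delta$, each block inherits the assumption, by (b) or because $|S|\le j$. This completes the induction, and $\eta\le2\epsilon+j\delta$ gives the last claim. ∎

The sharper bound is what lets the induction close. Lemma 2 of [3] gives $|S|(2\epsilon+(j-1)\delta)$, which for $j\ge3$ exceeds the threshold in (b).

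#### 3.1.1 Sample Complexity and Probabilistic Guarantees

Now let the *training set* consist of at least $T$ independent draws from $P$. LEM receives a *sample* of $T$ of these records, chosen uniformly without replacement; the sample may be the whole training set. Probabilities refer to both the draws and the selection.

Let $\hat I(\cdot,\cdot\mid E)$ be the mutual information under the empirical distribution of the sample records that satisfy $E$. Let $D$ be a fixed upper bound on the length of the leaf features returned. For $0<\Delta\le1$ and $0<\gamma,c<1$, put

$$K=2^{j+1},\qquad \tau=\frac{\Delta}{12\ln(K/\Delta)},\qquad N=\left\lceil\frac{2}{\tau^2}\ln\frac{4^{K+1}(2n)^m n^{j+1}}{\gamma}\right\rceil .$$

We use three standard inequalities.

- **Hoeffding's bound** [4, Theorem 1]. An empirical frequency from at least $N$ independent trials exceeds its mean by more than $t$ with probability at most $e^{-2Nt^2}$.
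- **Chernoff's bound.** A binomial count with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. This also holds for sampling without replacement, by [4, Theorem 4].
- **Continuity of entropy** [2, Theorem 17.3.3]. Two distributions on at most $K$ points, at $\ell_1$ distance at most $\tau\le1/2$, have entropies within $\tau\ln(K/\tau)$.

The next lemma combines them in the usual way (compare [5, 8]). Call $(W,E)$ a **local pair** if $1\le|W|\le j+1$ and $E=\overline F\wedge U$, where $F$ has length at most $m$ and $U$ is an event determined by the variables in $W$.

**LEMMA 2.** *Let $T\ge2c^{-D}N$. With probability at least $1-\gamma$, the following holds for every local pair $(W,E)$ such that $E$ holds on at least a fraction $c^D$ of the training set. At least $N$ sample records satisfy $E$, and every cut of every subset of $W$ has estimated weight within $\Delta$ of its true weight given $E$.*

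*Proof.* There are at most $M=2(2n)^m\,n^{j+1}\,2^K$ local pairs. Fix one, and consider two bad events.

The first is that $E$ holds on at least a fraction $c^D$ of the training set but on fewer than $N$ sample records. Given such a training set, the expected count is at least $2N$. So this event has probability at most $e^{-N/4}\le e^{-N\tau^2/2}$.

The second is that at least $N$ sample records satisfy $E$, but their empirical distribution on $W$ is at $\ell_1$ distance more than $\tau$ from $P(W\mid E)$. Then one of the at most $2^K$ events on $W$ is overestimated by more than $\tau/2$. The sample is i.i.d. from $P$, so given which records satisfy $E$, those records are i.i.d. from $P(\cdot\mid E)$. Hence this event has probability at most $2^Ke^{-N\tau^2/2}$.

The total probability of all bad events is at most $2^{K+1}Me^{-N\tau^2/2}\le\gamma$. Suppose that none occurs, and consider a pair as in the statement. Marginalizing does not increase $\ell_1$ distance. So, with $L=\ln(K/\Delta)\ge1$, the entropy of each subset of $W$ is estimated within

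$$\tau\ln(K/\tau)=\tau\bigl(L+\ln(12L)\bigr)\le4L\tau=\Delta/3.$$

The weight of a cut involves three such entropies. ∎

**DEFINITION 4.** The training set is **$c$-balanced** for a run of LEM if, at every split with context $G\wedge\overline F$, at least a fraction $c$ of the training records that satisfy $G$ also satisfy $\overline F$.

This is the part of the $c$-strengthened assumption [3, Definition 6] that we need.

**THEOREM 2.** *Suppose that $V$ is $(j,\epsilon,\overline F)$-coverable for every assignment $\overline F$ of every feature of length at most $m$. (The $(j,\epsilon,m,\mathit{true})$ assumption implies this.) Run LEM with $k=m$, $q=j+1$ and $\delta=\epsilon+\Delta$ on a sample of size $T\ge2c^{-D}N$. Outside an event of probability at most $\gamma$, if the training set is $c$-balanced, then every split satisfies (2) with*

$$\eta=\begin{cases}\epsilon+2\Delta,& j\ge2,\\ \epsilon,& j=1.\end{cases}$$

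*In particular, every leaf feature then satisfies the nested context independence condition for $(\epsilon,\,j(\epsilon+\Delta))$.*

*Proof.* Assume that the conclusion of Lemma 2 holds and that the training set is $c$-balanced. The context of a split consists of at most $D$ feature assignments, so it holds on at least a fraction $c^D$ of the training set. We show that at every split the fallback is not used and all tests are accurate to within $\Delta$.

At a root split $(V,\overline F,\mathbb Q)$, every tested set $X$ gives a local pair $(X,\overline F)$, so Lemma 2 applies. If $X$ meets both a clique $C$ and its complement, then by (3) it has a cut of estimated weight at most $\epsilon+\Delta=\delta$, and it causes no merge. Thus no block meets both $C$ and its complement. Since the cliques cover $V$, every block lies in a clique and has at most $j$ variables.

Any later split $(S,E,\mathbb Q')$ takes place within one such block $W$. All features chosen after $F$ on its path involve only variables of $W$. Therefore $(W,E)$ is a local pair, and Lemma 2 applies again.

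At every split the variable set is coverable: at the root by hypothesis, and later because $|S|\le j$. By (1), each set of at most $j$ variables that meets two blocks has a cut of true weight at most $\delta+\Delta=\epsilon+2\Delta$. For $j=1$ there are no such sets. Lemma 1 now gives (2) with the stated $\eta$, and in both cases $\eta\le2\epsilon+j(\epsilon+\Delta)$. ∎

**Comparison of sample sizes.** Theorem 2 needs

$$T=c^{-D}\cdot O\!\left(\frac{\ln^2(2^{j+1}/\Delta)}{\Delta^2}\Bigl(2^{j}+(m+j)\ln n+\ln\frac1\gamma\Bigr)\right).$$

The sample size in Theorem 2 of [3], written out, is

$$c^{-D}\cdot O\!\left(\frac{R^{2j+2}}{\Delta^2}\,\log^2\frac{R^{j+1}}{\Delta^2}\,\log\frac{R^{j+1}n^{m+j+2}(j+1)^3}{\gamma}\right),\qquad R=n.$$

Up to the unspecified absolute constant, our bound is no larger for any $R\ge2$. So the theorem holds at the printed sample size, and also if $R$ is taken to be the domain size $2$.

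**Other estimators.** At the printed sample size, any entropy estimator with the guarantee quoted in [3] from Höffgen [5] will do, provided the minimum over cuts is computed exactly. Such an estimator attains error $\Delta/3$ on $K$ points, with failure probability $\beta$, from $O(K^2\Delta^{-2}\log^2(K/\Delta^2)\log(K/\beta))$ records. In Lemma 2, replace the second bad event by the failure of this estimator on some subset of $W$, and take $\beta=\gamma/(2KM)$. Both bad events are then controlled by

$$N=O\bigl(K^3\Delta^{-2}\log^2(K/\Delta^2)\,((m+j)\log n+\log(1/\gamma))\bigr).$$

This is within the printed bound, since $K^3\le n^{2j+2}$ for $n\ge3$, while for $n=2$ one may use $K=4$.

## 4 Conclusions

Both guarantees for LEM follow from one observation: if every set that meets two blocks has a cheap cut, then the blocks are nearly independent. Under the original assumptions, this bounds the total correlation of every split and removes the factor $j$ from the error. For sampled data, the root split confines all later work to sets of at most $j$ variables, so a single union bound covers the contexts that LEM chooses adaptively. Like the original theorems, these results concern the independences asserted by the learned tree. They do not address the greedy variant of [3].
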